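\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathsf{d}_{\mathrm{KL}}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Learning Matrix-Valued Equilibria with Minimal Informational Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks in which each transmitter chooses an $M\times M$ covariance
matrix and learns a Nash equilibrium from feedback sent by its own receiver,
which observes noisy gradients. Li and Assaad reduced the feedback of matrix
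exponential learning by a constant factor, leaving it linear in the number $n$
of slots. We determine how little feedback is needed. Let $s_k$ be the number of
real degrees of freedom of the equilibrium matrix of link $k$, given its rank and
whether it uses full power. In every smooth, quadratically stable game, we obtain
almost sure convergence, mean square error $O(1/n)$ and mean quantum
Kullback--Leibler divergence $O(n^{-1}\log n)$ with $O(\log n)$ expected feedback
bits in total. Both error orders are optimal. For almost every coupling between
active links and every $\delta>0$, link $k$ asymptotically needs only
$(s_k/2+\delta)\log_2n$ bits, whatever the number of links and the condition
number. A converse shows that the coefficient $s_k/2$ cannot be lowered. To first
order, learning the equilibrium therefore takes no more feedback than reporting a
known equilibrium to the same accuracy.
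\end{abstract}

\section{Introduction}

Power control, beamforming and spectrum sharing are often modeled as games in
which each transmitter adapts a covariance matrix to the reports of its receiver.
These reports consume radio resources, so a learning algorithm must be judged by
its feedback as well as by its speed.

In the matrix exponential learning (MXL) algorithm \cite{mbns}, each receiver
reports a gradient matrix in every slot. Li and Assaad \cite{la} proposed to send
each entry, or the whole matrix, with a fixed probability $p$. Their theorems
state almost sure convergence to the Nash equilibrium (NE) and, under a strong
stability condition, a mean Kullback--Leibler (KL) divergence of the order of the
step-size, at best $1/n$. Over $n$ slots, each link still sends on the order of
$pM^2n$ real numbers.

Later variants of MXL use one scalar per slot and have slower rates
\cite{bmb,lmbb}. Outside the matrix setting, growing batches give the optimal
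sample complexity in strongly monotone games with logarithmically many
unquantized updates \cite{ls}. For smooth strongly convex minimization with a
server, batching and quantization give optimal regret with $O(d\log n)$ bits in
dimension $d$ \cite{ceal}. With exact gradients, quantized NE seeking over a
communication graph converges linearly \cite{ren}. In the last three results, the
coefficient of the logarithm grows with the condition number. Compressed Newton
methods reduce or locally remove this dependence in cooperative minimization with
exact derivatives \cite{ada,iqr}. Lower bounds of order $d\log(1/\varepsilon)$
for accuracy $\varepsilon$ go back to \cite{tl}. To our knowledge, the optimal
coefficient has not been determined.

We determine it for almost every game, in a model with no server and no messages
between links. Let $s_k\le M^2$ be the dimension defined in \eqref{eq:sk}, and let
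$s=\sum_ks_k$. Our results are as follows.
\begin{itemize}
\item In every smooth, quadratically stable game, a first algorithm has mean
square error $O(1/n)$ at every slot, using $(s/2+\delta)\log_2n+O(1)$ expected
bits per link. Its mean KL divergence is $O(1/n)$ at full-rank equilibria and
$O(n^{-1}\log n)$ otherwise (Theorems \ref{thm:conv} and \ref{thm:LE}).
\item For almost every coupling between active links, a second algorithm keeps
these rates and lowers the coefficient on link $k$ to $s_k/2+\delta$
(Theorem \ref{thm:LA}). This is our main result.
\item No scheme can improve the coefficient $s_k/2$, the order $1/n$ of the mean
square error, or the order $n^{-1}\log n$ of the divergence
(Theorems \ref{thm:bits} and \ref{thm:rates}).
\end{itemize}
Our stability condition is weaker than the one behind the rates in \cite{la}, and
the noise needs only a bounded second moment. We add the requirement that the
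gradient field be Lipschitz, and differentiable at the NE. We also replace the
exponential update, which can be as slow as $n^{-1/2}$ for every step-size
sequence (Lemma \ref{lem:mxl}). The results are information-theoretic: the
constants in the error bounds are very large, and we make no claim of
computational efficiency.

The construction uses several known ideas: growing batches \cite{ls,ceal},
identification of an active manifold \cite{wright}, polynomial extrapolation
\cite{cj,sh}, mixture codes \cite{riss}, and signaling through the interference
caused to other links \cite{zvlv}. The main step, Lemma \ref{lem:align}, adapts
the monomial expansions of real interference alignment \cite{mot} and the
successive decoding of cooperation alignment \cite{nmc}. Those works decode
designed codewords, whereas here the unknown is an arbitrary real vector.

Section \ref{sec:model} gives the model. Sections \ref{sec:LE} and \ref{sec:LA}
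present the two algorithms, Section \ref{sec:low} gives the lower bounds, and
Section \ref{sec:end} concludes. The proofs are in the Appendix.

Hermitian $M\times M$ matrices carry the inner product
$\langle X,Y\rangle=\tr(XY)$ and are identified with $\R^{M^2}$ through a fixed
orthonormal basis. A profile $X=(X_k)_{k=1}^K$ is thus a vector in $\R^N$, where
$N=KM^2$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\lfloor\cdot\rceil$ for coordinatewise rounding. The letter $C$ denotes
constants that depend only on $K$, $M$ and the parameters $v,\mu,L$ below. The
symbols $O(\cdot)$ and $o(\cdot)$ and the thresholds implied by ``large'' are
deterministic, but may depend on the game and on the algorithm.

\section{System Model and MXL Algorithm}\label{sec:model}

\subsection{Problem formulation}

We use the general model of \cite{mbns,la} with normalized power budgets.
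Transmitter $k\in\{1,\dots,K\}$ chooses $X_k$ in
$\X_k=\{X_k\succeq0:\tr X_k\le1\}$. Its utility $u_k(X)$ is concave in $X_k$, with
gradient $V_k(X)$ in that variable. Let $\X=\prod_k\X_k$ and $V=(V_k)_k$. In slot
$n$ the profile $X(n)$ is played, and receiver $k$ observes only an estimate
$\widehat V_k(n)$. Let $\mathcal F_{n-1}$ denote the past. We assume the following.

\emph{A1}. $\E[\widehat V(n)\mid\mathcal F_{n-1}]=V(X(n))$ and
$\E[\|\widehat V(n)\|^2\mid\mathcal F_{n-1}]\le v^2$.

\emph{A2}. The NE $X^*$ is quadratically stable: for some $\mu>0$,
\[
\langle V(X),X-X^*\rangle\le-\mu\|X-X^*\|^2\qquad\text{for all }X\in\X.
\]

\emph{A3}. $V$ is $L$-Lipschitz on $\X$, with $L\ge\mu$, and has a derivative $A$
at $X^*$ relative to $\X$.

Every strongly monotone game satisfies A2. We require neither full rank nor
strict complementarity. The links know $K,M,\mu,L$, their own indices and the
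slot number.

Let $r_k$ be the unknown rank of $X_k^*$. Let $\M_k\subset\X_k$ consist of the
matrices of rank $r_k$ that have trace one if $\tr X_k^*=1$, and trace below one
otherwise. It is a manifold of dimension
\begin{equation}\label{eq:sk}
s_k=r_k(2M-r_k)-\mathbf 1\{\tr X_k^*=1\}.
\end{equation}
Put $\M=\prod_k\M_k$. Let $\T=\prod_k\T_k$ be its tangent space at $X^*$, and $P$
the orthogonal projector of $\R^N$ onto $\T$.

With $\bar X_k=\operatorname{diag}(X_k,1-\tr X_k)$, the quantum KL divergence is
\[
\KL(X^*,X)=\sum_k\tr\bigl(\bar X_k^*(\log\bar X_k^*-\log\bar X_k)\bigr).
\]
We write $d_n=\KL(X^*,X(n))$ and $D_n=\E d_n$.

\subsection{MXL algorithm}

The MXL algorithm with incomplete feedback \cite{la} is
\begin{equation}\label{eq:mxl}
X_k(n)=\frac{\exp Y_k(n-1)}{1+\tr\exp Y_k(n-1)},\qquad
Y_k(n)=Y_k(n-1)+\gamma_n\Delta_k(n)\circ\widehat V_k(n),
\end{equation}
where $\Delta_k(n)$ is a symmetric Bernoulli$(p)$ mask and $\circ$ is the
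entrywise product. Theorem 2 of \cite{la} gives $D_n=O(\gamma_n)$ for bounded
gradients under the condition
\begin{equation}\label{eq:strong}
\langle V(X),X-X^*\rangle\le-B\,\KL(X^*,X)\quad\text{on }\X,\qquad B>0.
\end{equation}
By Pinsker's inequality, \eqref{eq:strong} implies A2 with $\mu=B/2$. The next
lemma explains why we change both the condition and the update.

\begin{lem}\label{lem:mxl}
No bounded field $V$ satisfies \eqref{eq:strong}. Moreover, there is a game
satisfying A1--A3 on which \eqref{eq:mxl}, started from $Y(0)=0$, has
$D_{n+1}\ge p\gamma_1/(2\sqrt n)$ for every $p\in(0,1]$ and every positive
step-size sequence.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:mxl}.\end{IEEEproof}

\subsection{Signaling overhead}

Receiver $k$ sends binary words to transmitter $k$, and there is no other
communication channel. Let $B_k(n)$ be the total number of bits it sends before
slot $n$. A \emph{scheme} is any rule under which $X_k(n)$ is a function of $n$,
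of the concatenation of these bits, and of a random seed whose law does not depend
on the game. In particular, the timing of messages carries no free information.
Our two algorithms use no seed.

\section{Learning by Extrapolation}\label{sec:LE}

We first define the map that replaces the exponential. Let a Hermitian matrix $W$
have eigenvalues $w_1,\dots,w_M$. Its Euclidean projection onto $\X_k$ has the
same eigenvectors and eigenvalues $p_i=(w_i-\nu_0)_+$. Here $\nu_0\ge0$ and
$\nu_0p_0=0$, where $p_0=1-\sum_{i\ge1}p_i$. For $0<\theta<1/(M+1)$, we obtain
$\Pi_\theta(W)\in\X_k$ from this projection in two steps. First, set to zero the
eigenvalues that are at most $\theta$. Second, if $p_0\le\theta$, raise the
remaining eigenvalues by a common amount so that the trace is one; at least one
eigenvalue remains in this case. On profiles, $\Pi_\theta$ acts link by link.

Fix $R=2^\ell$ with an integer $\ell\ge1$, and put
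\[
\eta=\frac{\mu}{L^2},\qquad
\rho=\Bigl(1+\frac{\mu^2}{2L^2}\Bigr)^{-1/2},\qquad
\Lambda=\Bigl(\frac2{1-\rho}\Bigr)^N.
\]
Time is divided into epochs. Epoch $j\ge1$ uses $\eps=\eps_j=R^{-j}$ and
$\theta=\theta_j=1/(j+M+1)$.

To \emph{measure} a profile $\Xi\in\X$, each transmitter plays
$(1-\eps^2)\Xi_k+\eps^2I/(M+1)$ for $\eps^{-2}$ slots. Receiver $k$ clips each
coordinate of its observations to $[-1/\eps,1/\eps]$ and computes their average
$\bar V_k$. It then forms the \emph{residual}
\[
q_k=\bigl\lfloor\bigl(\Pi_\theta(\Xi_k+\eta\bar V_k)-\Xi_k\bigr)/\eps\bigr\rceil
\in\Z^{M^2}.
\]

In learning by extrapolation (LE), both ends of link $k$ hold a state $Y_k$,
initially zero. An epoch consists of four steps.
\begin{enumerate}
\item Set $\Xi_0=\Pi_\theta(Y-\eps h)$ with $h=0$. Section \ref{sec:LA} will use
another $h$.
\item For $t=0,\dots,2N-1$, measure $\Xi_t$, feed back the residuals
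$q_t=(q_{t,k})_k$, and set $\Xi_{t+1}=\Pi_\theta(\Xi_t+\eps q_t)$.
\item Among the real vectors $(c_0,\dots,c_N)$ with $\sum_ic_i=1$ and
$\sum_i|c_i|\le\Lambda$, link $k$ picks the least-norm minimizer of
\[
\max_{0\le t<N}\Bigl\|\sum_ic_i(\Xi_{t+i+1,k}-\Xi_{t+i,k})\Bigr\|,
\]
and computes $\widetilde Y_k=\sum_ic_i\Xi_{i,k}$.
\item The new state of link $k$ is $\widetilde Y_k$ if
$\|\widetilde Y_k-\Xi_{2N,k}\|\le j^{-2}$, and $\Xi_{2N,k}$ otherwise.
\end{enumerate}

\subsection{Convergence of LE}

Let $W^*=X^*+\eta V(X^*)$. Although $\Pi_\theta$ is discontinuous, it preserves
the contraction toward $X^*$, and near the NE it selects the correct manifold.

\begin{lem}\label{lem:geo}
Assume A2 and A3. For small $\theta$, the following hold with some
$\beta=O(\theta)$.

(a) $\|\Pi_\theta(W)-X^*\|\le\|W-W^\circ\|/(1-\beta)$ for all $W\in\R^N$ and
$W^\circ\in\{X^*,W^*\}$.

(b) For all $\Xi\in\X$ and $\zeta\in\R^N$,
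\[
\|\Pi_\theta(\Xi+\eta V(\Xi)+\zeta)-X^*\|
\le(1-\beta)^2\rho\|\Xi-X^*\|+2\|\zeta\|.
\]

(c) There is a smooth map $\Psi=(\Psi_k)_k$ from a neighborhood of $\{X^*,W^*\}$
to $\M$, independent of $\theta$ and acting link by link, that equals $\Pi_\theta$
within distance $\theta/\sqrt M$ of both points. It is $2$-Lipschitz near each
point and is the identity on $\M$ near $X^*$. Moreover, $\Psi'(X^*)=P$, and
$\Psi'(W^*)$ has range $\T$.

(d) The map $F(Y)=\Psi(\Psi(Y)+\eta V(\Psi(Y)))$ fixes $X^*$. Its derivative there,
$J=\Psi'(W^*)(I+\eta A)P$, satisfies $\|J\|\le\rho$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:geo}.\end{IEEEproof}

Near the NE, Step 2 is thus approximately a linear recursion. Step 3 lets each
link find its own part of the limit. Let $e_j=\|Y-X^*\|$ at the start of epoch $j$.

\begin{lem}\label{lem:err}
Assume A1--A3. In Step 1, allow any $h$ determined by the past with
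$\|h_k\|\le R^2$ for all $k$. Then $\E e_j^2\le CR^2\eps_j^2$ for large $j$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:err}.\end{IEEEproof}

\begin{thm}\label{thm:conv}
Assume A1--A3. For every $R=2^\ell$, LE satisfies $d_n\to0$ almost surely, and
\[
\E\|X(n)-X^*\|^2=O(1/n),\qquad D_n=O(n^{-1}\log n).
\]
If every $X_k^*$ is positive definite, then $D_n=O(1/n)$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

\subsection{Signaling overhead of LE}

The residuals of an epoch lie close to a fixed subspace of dimension at most $s$.
A mixture code exploits this without knowing the subspace.

\begin{thm}\label{thm:LE}
Assume A1--A3. The residuals of LE can be sent with adaptive prefix codes,
specified by $K,M,R$ alone, so that for every $k$,
\[
\E B_k(n)\le\Bigl(\frac s2+\frac C\ell\Bigr)\log_2n+O(1).
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:LE}.\end{IEEEproof}

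\section{Learning with Alignment}\label{sec:LA}

In Theorem \ref{thm:LE}, each link pays for the dimensions of the whole network.
We now make it pay for its own dimensions only. Throughout this section, $K\ge2$
and all $s_k\ge1$. For $M\ge2$, the latter just means that every link is active,
that is, $X_k^*\ne0$.

Fix orthonormal bases of the spaces $\T_k$, and let $J_{kl}$ be the blocks of $J$
restricted to $\T=\R^s$. Define the matrix $\Omega$ by $\Omega_{kk}=0$ and
$\Omega_{kl}=(I-J_{kk})^{-1}J_{kl}$ for $k\ne l$. Let $\omega\in\R^\tau$ list the
entries of its off-diagonal blocks, so that $\tau=s^2-\sum_ks_k^2$.

\emph{A4}. For every $t\ge1$ there is $c>0$ with the following property. If
$Q\ge1$ and $f$ is a nonzero integer polynomial of degree at most $t$ whose
coefficients are bounded in modulus by $Q$, then $|f(\omega)|\ge cQ^{-m}$, where
$m=\binom{t+\tau}{\tau}$.

\begin{lem}\label{lem:gen}
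Fix $X^*$, $V(X^*)$, $\eta$ and the diagonal blocks of $A$. Then A4 holds for
Lebesgue-almost every value of the cross derivatives $(A_{kl})_{k\ne l}$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:gen}.\end{IEEEproof}

\subsection{Solving the linearized game}

If $Y=X^*+\eps y$, the residual at $\Pi_\theta(Y)$ is close to $(J-P)y$.
Transmitter $k$ needs $(Py)_k$, which depends on all the residuals, but it hears
only its own receiver. We first treat this as a finite communication problem.

\begin{mydef}
A \emph{protocol} has at most $(N+K)\ell$ turns, each assigned in advance to a
link. Link $k$ has an input $q_k$ and an output $h_k$, both in $\Z^{M^2}$ and of
norm at most $R^2$. In its turn, a link writes one bit, determined by its input
and all earlier bits. The output $h_k$ must be a function of \emph{the bits
written by link $k$ alone}.

For linear maps $G,H$ of $\R^N$, the protocol is \emph{$(a,b)$-accurate for
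$(G,H)$} if $\|h-Hy\|\le b$ whenever $\|y\|\le R\ell$ and $\|q-Gy\|\le a$.
\end{mydef}

Writing the input first and the solution afterwards would take about $2s_k\ell$
turns on link $k$. Alignment lets the same bits serve both purposes.

\begin{lem}\label{lem:align}
Assume A2--A4 and let $0<\delta\le1$. For all large $\ell$, there is a protocol
that is $(3\ell^2,\ell^3)$-accurate for $(J-P,P)$ and gives each link $k$ at most
$(s_k+\delta)\ell$ turns.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:align}.\end{IEEEproof}

\subsection{Convergence and signaling overhead of LA}

Learning with alignment (LA) computes $h$ by a protocol before running Steps 1--4.
Each epoch begins with a \emph{reference measurement} of $\Pi_\theta(Y)$, whose
residual $q$ is not fed back.

The receivers exchange bits through the game itself. To \emph{broadcast} a bit
$b$, receiver $l$ feeds it back. Then $\Pi_\theta(Y+bR^2\eps U)$ is measured for
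each basis vector $U$ of block $l$; only transmitter $l$ has to know $b$. A
receiver $k\ne l$ decodes $1$ if one of these averages differs from its reference
average by more than $R\eps$ in norm, and $0$ otherwise. A broadcast costs one bit
on link $l$ and none elsewhere.

After the reference measurement, epoch $j$ has three phases.

\emph{Calibration}, performed only if $j$ is a perfect square. For each basis
vector $U$ of $\R^N$, measure $\Pi_\theta(Y+R^2\eps U)$ and call the residual
$q^U$. Define
\[
\widehat GU=R^{-2}(q^U-q),\qquad
\widehat PU=R^{-2}\bigl\lfloor
\bigl(\Pi_\theta(Y+R^2\eps U)-\Pi_\theta(Y)\bigr)/\eps\bigr\rceil,
\]
with entries clipped to $[-3,3]$. Receiver $k$ knows block row $k$ of both
matrices and broadcasts it in a fixed-length binary format. Each receiver then
feeds back its decoded copy of $(\widehat G,\widehat P)$.

From its copy, each link selects a protocol as follows. Let $\widehat s_k$ be the
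integer nearest to the trace of the $k$-th diagonal block of $\widehat P$. Among
the finitely many protocols that are $(2\ell^2,2\ell^3)$-accurate for
$(\widehat G,\widehat P)$, it takes the first, in a fixed order, that minimizes
\[
\max_k\bigl(\text{number of turns of link }k-\widehat s_k\ell\bigr).
\]
If there is none, it takes the empty protocol with output zero.

\emph{Prediction}. The links run their most recently selected protocols on the
inputs $q_k$, replacing an input of norm above $R^2$ by zero. There are
$(N+K)\ell$ rounds, each with one broadcast period per link. A link broadcasts its
bit if its own protocol gives it the turn. Otherwise its transmitter acts as for
the bit $0$, which needs no feedback. Both ends of link $k$ then compute $h_k$.
This is well defined even if the links selected different protocols.

\emph{Correction}. Run Steps 1--4 with this $h$. Send each coordinate $z$ of a
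residual with a fixed prefix code of length at most $C\log_2(2+|z|)$, such as an
Elias code.

\begin{thm}\label{thm:LA}
Under A1--A3, LA satisfies all the conclusions of Theorem \ref{thm:conv}. If A4
also holds, then for every $\delta>0$ there is $\ell_0$, depending on $\delta$ and
the game, such that for all $\ell\ge\ell_0$ and all $k$,
\[
\limsup_{n\to\infty}\frac{\E B_k(n)}{\log_2n}\le\frac{s_k}2+\delta.
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:LA}.\end{IEEEproof}

The error bounds hold at every slot, including the slots used for calibration and
broadcasting.

\section{Lower Bounds}\label{sec:low}

The first converse is a counting argument in the spirit of \cite{tl,riss}. It
remains valid if the receivers know the game.

\begin{thm}\label{thm:bits}
Fix a scheme, a link $k$ and a manifold $\M_k$ as in Section \ref{sec:model}.
There is a set $\mathcal N\subset\M_k$ of zero $s_k$-dimensional volume with the
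following property. In every game with $X_k^*\in\M_k\setminus\mathcal N$ on which
$\E\|X(n)-X^*\|^2\le n^{-1+o(1)}$,
\[
\liminf_{n\to\infty}\frac{B_k(n)}{\log_2n}\ge\frac{s_k}2
\qquad\text{almost surely}.
\]
The same bound holds for $\E B_k(n)$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:bits}.\end{IEEEproof}

One null set serves any countable family of schemes. The converse therefore also
applies when an integer parameter such as $\ell$ is tuned to the game.

\begin{eg}
Suppose that each transmitter has $M=4$ antennas and uses a single beam at full
power at the NE. Then $s_k=6$. Outside the null sets of Lemma \ref{lem:gen} and
Theorem \ref{thm:bits}, the infimum of the coefficients of $\log_2n$ compatible
with mean square error $O(1/n)$ is exactly $3$ on each link, for any number of
links.
\end{eg}

The second converse shows that more feedback cannot improve the error orders.

\begin{thm}\label{thm:rates}
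Let $K=1$, $M=2$ and $V(X)=X_t^*-X$, where $X_t^*$ is the projector onto
$(\cos t,\sin t)$. Let the noise be i.i.d.\ standard Gaussian. Even with unlimited
feedback, no scheme has $\E\|X(n)-X_t^*\|^2=o(1/n)$ for almost every $t$, and no
scheme has $D_n=o(n^{-1}\log n)$ for almost every $t$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:rates}.\end{IEEEproof}

\section{Conclusion}\label{sec:end}

In every smooth, quadratically stable game, the optimal error orders can be
reached with logarithmically many feedback bits. For almost every coupling between
active links, and for a single link, the best coefficient is half the dimension of
the link's equilibrium matrix. When A4 fails, our bounds leave a gap between
$s_k/2$ and $s/2$. In particular, Lemma \ref{lem:gen} says nothing about potential
games, whose cross derivatives form a null set. Closing this gap, and approaching
the optimal coefficient with moderate constants, remain open.

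\appendix

\subsection{Proof of Lemma \ref{lem:mxl}}\label{app:mxl}

If $V$ is bounded, so is the left side of \eqref{eq:strong}. The divergence,
however, is unbounded on the interior of $\X$. To see this, take $X_k=tI$, and let
$t\to0$ if $X_k^*\ne0$ and $t\to1/M$ otherwise.

For the second claim, take $K=1$, $M=2$ and $u(X)=X_{11}$, so that
$X^*=\operatorname{diag}(1,0)$. Since $\|X-X^*\|^2\le2(1-X_{11})$, A2 holds. Let
the noise have zero diagonal and an independent fair sign as its off-diagonal
entry. Put $\Gamma=\sum_{i\le n}\gamma_i$ and $Y=Y(n)$. Then $Y_{22}=0$ and
$\E Y_{12}^2=p\sum_{i\le n}\gamma_i^2$. The largest eigenvalue $y$ of $Y$ satisfies
$0\le Y_{11}\le y\le2\Gamma$ and $y(y-Y_{11})=Y_{12}^2$. Hence
\[
d_{n+1}=\log(1+\tr e^Y)-Y_{11}\ge y-Y_{11}\ge Y_{12}^2/(2\Gamma).
\]
Take expectations and use $\Gamma^2\le n\sum_{i\le n}\gamma_i^2$.

\subsection{Proof of Lemma \ref{lem:geo}}\label{app:geo}

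Apply A2 at $X^*+t(X-X^*)$, divide by $t$, and let $t\downarrow0$. This gives
$\langle V(X^*),X-X^*\rangle\le0$ on $\X$. Thus $X^*$ is the Euclidean projection
of $W^*$ onto $\X$.

Let $\lambda$ be the smallest positive eigenvalue of the matrices $\bar X_k^*$,
and put $\beta=(M^2+M+1)\theta/\lambda$. We claim that $X=\Pi_\theta(W)$ satisfies
\begin{equation}\label{eq:obtuse}
\langle W-X,X^*-X\rangle\le\beta\|X-X^*\|^2.
\end{equation}
It suffices to treat one link. Let $a\in[0,M\theta]$ be the amount added to the
retained eigenvalues, with $a=0$ if $p_0>\theta$. Let $\nu=\nu_0-a$, and let $H$
be the projector onto $\ker X$. Then $W-X=\nu I+S$, where $S=HSH$. On $\ker X$ the
eigenvalues of $S$ are $w_i-\nu\le\theta+a$, so $S\preceq(M+1)\theta H$. Since
$X^*\preceq(X^*)^2/\lambda$ and $HX=0$,
\[
\langle S,X^*-X\rangle\le(M+1)\theta\tr(HX^*)
\le\frac{(M+1)\theta}{\lambda}\|H(X^*-X)\|^2.
\]
If $p_0>\theta$, then $\nu=0$. Otherwise $\tr X=1$, and $\tr(X-X^*)$ is either
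zero or at least $\lambda$. In this case
\[
\nu\tr(X^*-X)\le\frac{M\theta}{\lambda}\bigl(\tr(X-X^*)\bigr)^2
\le\frac{M^2\theta}{\lambda}\|X-X^*\|^2.
\]
Adding the two bounds proves \eqref{eq:obtuse}.

(a) We have
\[
\|X-X^*\|^2=\langle W-W^\circ,X-X^*\rangle+\langle W-X,X^*-X\rangle
+\langle W^\circ-X^*,X-X^*\rangle.
\]
The last term is nonpositive, so (a) follows from \eqref{eq:obtuse}.

(b) Take $W=\Xi+\eta V(\Xi)+\zeta$. Put $x=\|X-X^*\|$, $y=\|\Xi-X^*\|$ and
$g=\|X-\Xi\|$. By \eqref{eq:obtuse}, A2 at $X$, and A3,
\[
\tfrac12(g^2+x^2-y^2)=\langle\Xi-X,X^*-X\rangle
\le(\beta-\eta\mu)x^2+\eta Lgx+\|\zeta\|x.
\]
Since $2\eta Lgx\le g^2+\eta^2L^2x^2$, we get $cx^2\le y^2+2\|\zeta\|x$ with
$c=1+\mu^2/L^2-2\beta$. Hence $x\le y/\sqrt c+2\|\zeta\|/c$. For small $\theta$,
we have $c\ge1$ and $c^{-1/2}\le(1-\beta)^2\rho$.

(c) Both $X_k^*$ and $W_k^*$ have a spectral gap after their $r_k$ largest
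eigenvalues, unless $r_k\in\{0,M\}$. In all cases, the spectral projector $E$ of
$W_k$ for its $r_k$ largest eigenvalues is smooth near these two matrices. Define
$\Psi_k(W_k)=EW_k-\nu E$, where $\nu=0$ if $\tr X_k^*<1$, and otherwise $\nu$
makes the trace one. Then $\Psi(X^*)=\Psi(W^*)=X^*$. By continuity, $\Psi$ takes
values in $\M$ nearby. It fixes the points of $\M$ near $X^*$.

Suppose that $2\theta<\lambda$ and $\|W-W^\circ\|\le\theta/\sqrt M$. The Euclidean
projection is nonexpansive. By Weyl's inequality, $p_0,\dots,p_M$ are therefore
within $\theta$ of their values at $X_k^*$. Exactly those that vanish at $X_k^*$
are at most $\theta$, so $\Pi_\theta(W)=\Psi(W)$.

Letting $\theta\to0$ in (a) now gives $\|\Psi'(W^\circ)\|\le1$, and the Lipschitz
claim follows. The map $\Psi'(X^*)$ takes values in $\T$, fixes $\T$, and has norm
at most one, so it equals $P$. Finally, write $W_k^*=X_k^*+\nu_0I+S^*$, where
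$S^*\preceq0$ is supported on $\ker X_k^*$. For $X_k\in\M_k$ near $X_k^*$, with
kernel projector $H$, we have $\Psi_k(X_k+\nu_0I+HS^*H)=X_k$. This smooth right
inverse shows that $\Psi'(W^*)$ is onto $\T$.

(d) The formula for $J$ is the chain rule. By (a)--(c),
$\|F(Y)-X^*\|\le\rho\|Y-X^*\|$ near $X^*$, so $\|J\|\le\rho$.

\subsection{Proof of Lemma \ref{lem:err}}\label{app:err}

\subsubsection{Measurement errors}
Clipping changes the conditional mean of a coordinate by at most $\eps v^2$. The
centered clipped observations, multiplied by $\eps$, are martingale differences
bounded by $2$. Over one measurement their conditional variances sum to at most
$v^2$. By Freedman's inequality \cite{freed}, such a sum exceeds $x$ in modulus
with probability at most $2\exp(-x^2/(2v^2+4x))$. The played profile is within
$C\eps^2$ of $\Xi$. Thus, given the past, every measurement satisfies
\begin{equation}\label{eq:tail}
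\Prb\bigl(\|\bar V-V(\Xi)\|>x\eps\bigr)\le Ce^{-x/C}.
\end{equation}
Let $\xi_j$ be one plus the largest value of $\|\bar V-V(\Xi_t)\|/\eps_j$ in Step 2
of epoch $j$. Define $\G_j=\{\xi_i\le j^2\text{ for }j/5\le i\le j\}$. Then
$\E\xi_j^2\le C$ and $\Prb(\G_j^c)\le Cje^{-j^2/C}$.

\subsubsection{Global contraction}
Consider a large epoch $i$, and let $\widehat e_i=\|\Xi_0-X^*\|$. By Lemma
\ref{lem:geo}(a) and (b),
\begin{equation}\label{eq:step}
\widehat e_i\le\frac{e_i+\sqrt KR^2\eps_i}{1-\beta},\qquad
\|\Xi_{t+1}-X^*\|\le(1-\beta)\rho\|\Xi_t-X^*\|+C\eps_i\xi_i.
\end{equation}
Consequently,
\begin{equation}\label{eq:glob}
\max_t\|\Xi_t-X^*\|\le\widehat e_i+C\eps_i\xi_i,\qquad
\|\Xi_{2N}-X^*\|\le\rho e_i+C(R^2+\xi_i)\eps_i.
\end{equation}
Step 4 ensures that $e_{i+1}\le\|\Xi_{2N}-X^*\|+\sqrt Ki^{-2}$. In particular,
$e_i\le C$ for all $i$.

Now let $j$ be large and work on $\G_j$. Iterating from epoch $\lceil j/5\rceil$
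gives
\begin{equation}\label{eq:coarse}
e_i=O(j^{-2})\qquad\text{for }2j/5\le i\le j.
\end{equation}
In these epochs, every argument of $\Pi_\theta$ is within $O(j^{-2})=o(\theta_i)$
of $X^*$ or $W^*$, so $\Pi_\theta$ acts as $\Psi$. By Lemma \ref{lem:geo}(c), both
$\Xi_t+\eps_iq_t$ and $\Xi_{t+1}$ are within $C\eps_i\xi_i$ of $F(\Xi_t)$. Also
$\Xi_0=\Psi(\Xi_0)$. Linearizing $\Psi$ and $F$ at $X^*$ gives, uniformly over
these epochs,
\begin{equation}\label{eq:lin}
u:=\max_{t\le2N}\|\Xi_t-X^*-J^tP(\Xi_0-X^*)\|
\le o(1)\,\widehat e_i+C\eps_i\xi_i.
\end{equation}

\subsubsection{Accuracy of the extrapolation}
Let $\chi$ be the characteristic polynomial of $J$, and write
$\chi(z)/\chi(1)=\sum_{t=0}^Na_tz^t$. Since $\|J\|\le\rho$, the vector $a$ is
admissible in Step 3. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\Bigl\|\sum_ta_t(\Xi_{t+b}-X^*)\Bigr\|\le\Lambda u\qquad(0\le b\le N).
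\end{equation}
Hence the minimum in Step 3 is at most $2\Lambda u$. For the vector $c$ chosen by
link $k$, put $y_t=\sum_bc_b(\Xi_{t+b,k}-X_k^*)$. Then
$\|y_t-y_0\|\le2N\Lambda u$ for $t\le N$. By \eqref{eq:CH},
$\|\sum_ta_ty_t\|\le\Lambda^2u$. As $\sum_ta_t=1$, we conclude that
\[
\|\widetilde Y_k-X_k^*\|=\|y_0\|\le(2N+1)\Lambda^2u.
\]
Together with \eqref{eq:step} and \eqref{eq:lin}, this gives
\begin{equation}\label{eq:extra}
\|\widetilde Y-X^*\|\le o(1)\,e_i+C\eps_i\xi_i\qquad(2j/5\le i\le j).
\end{equation}

\subsubsection{Acceptance}
Let $g_i=\|\Xi_{2N}-X^*\|+\|\widetilde Y-X^*\|$ in epoch $i$. Whatever the links
decide in Step 4, \eqref{eq:glob} and \eqref{eq:extra} give
\[
e_{i+1}\le g_i\le(\rho+o(1))e_i+O(j^2R^{-j/5}).
\]
Thus $g_i$ is exponentially small in $j$ for $3j/5\le i\le j$. In these epochs
every link accepts its extrapolation, and
$e_{i+1}\le R^{-3}e_i+C\eps_i\xi_i$. On $\G_j$ it follows that
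\[
e_j\le O(R^{-6j/5})+CR\eps_j\sum_{i<j}R^{-2(j-1-i)}\xi_i.
\]
The lemma follows from Minkowski's inequality, since $e_j\le C$ and
$\Prb(\G_j^c)=o(\eps_j^2)$.

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We treat LE and LA together. Both use a bounded number of measurements per epoch,
so a slot $n$ of epoch $j$ satisfies
\begin{equation}\label{eq:time}
R^{2(j-1)}\le n=O(R^{2j}).
\end{equation}
The additional profiles measured by LA have the form $\Pi_\theta(Y+\eps U)$ with
$\|U\|\le R^2$. Let $j$ be large. By \eqref{eq:step}--\eqref{eq:coarse} and Lemma
\ref{lem:geo}, on $\G_j$ every profile measured in epoch $j$ lies in $\M$, and
\begin{equation}\label{eq:played}
\|X(n)-X^*\|=O(e_j+\eps_j\xi_j)=O(j^{-2}).
\end{equation}
The mean square bound follows from Lemma \ref{lem:err} and \eqref{eq:time}.

For the divergence, let $\bar X_k^*$ have eigenpairs $(a_i,\phi_i)$, and let
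$\bar X_k(n)$ have eigenpairs $(b_l,\psi_l)$. Put
$w_{il}=|\phi_i^\dagger\psi_l|^2$. The contribution of link $k$ to $d_n$ is
\[
\sum_{i,l}w_{il}\Bigl(a_i\log\frac{a_i}{b_l}-a_i+b_l\Bigr),
\]
while $\sum_{i,l}w_{il}(a_i-b_l)^2\le(M+1)\|X_k(n)-X_k^*\|^2$. Each $a_i$ is zero or
at least $\lambda$, with $\lambda$ as in Appendix \ref{app:geo}. On $\G_j$, each
$b_l$ equals $\varphi=\eps_j^2/(M+1)$ or is at least $\lambda/2$. We bound the
bracket in three cases.
\begin{itemize}
\item If $b_l\ge\lambda/2$, it is at most
$(a_i-b_l)^2/b_l\le2(a_i-b_l)^2/\lambda$.
\item If $b_l=\varphi$ and $a_i=0$, it equals $\varphi$.
\item If $b_l=\varphi$ and $a_i\ge\lambda$, it is at most
$4\lambda^{-2}(a_i-b_l)^2\log(1/\varphi)$.
\end{itemize}
Therefore $d_n=O(j\|X(n)-X^*\|^2+\eps_j^2)$ on $\G_j$.

If $X_k^*$ is positive definite, $\varphi$ can occur only as the last diagonal
entry of $\bar X_k(n)$, and only if that entry of $\bar X_k^*$ is zero. The third
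case then has weight zero. If this holds for all $k$, the factor $j$ disappears.

On $\G_j^c$ we have $d_n\le K\log(1/\varphi)=O(j)$, which contributes
$o(\eps_j^2)$ to $D_n$. This proves both bounds on $D_n$. By the Borel--Cantelli
lemma, almost surely $\G_j$ holds for all large $j$. Then \eqref{eq:played} gives
$d_n=O(j^{-3})\to0$.

\subsection{Proof of Theorem \ref{thm:LE}}\label{app:LE}

Stack the residuals of link $k$ in epoch $j$ into $z_j\in\Z^{N'}$, where
$N'=2NM^2$. For a subspace $E\subset\R^{N'}$ and an integer $w\ge1$, let
\[
S(E,w)=\{z\in\Z^{N'}:\|z\|\le wR,\ \operatorname{dist}(z,E)\le w\}.
\]
The unit cubes centered at these points have disjoint interiors and lie in a box
aligned with $E$. Comparing volumes gives
$|S(E,w)|\le(2w+\sqrt{N'})^{N'}R^{\dim E}$. Let $\pi_E$ be the mixture of the
uniform laws on the sets $S(E,w)$, with weights $1/(w(w+1))$. It has full support.

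Enumerate the subspaces spanned by rational vectors as $E_1,E_2,\dots$. On
sequences $(z_j)_j$, consider the law $\sum_b2^{-b}\pi_{E_b}^{\otimes\infty}$.
Encode each residual with a Shannon code for its conditional law given the earlier
residuals of the link. Rounding the lengths costs at most one bit per residual.
If $\dim E_b\le s$, the number of bits sent through epoch $j$ is therefore at most
\begin{equation}\label{eq:code}
b+\sum_{i\le j}\bigl(s\ell+C\log_2(1+w_i)\bigr),
\end{equation}
where $w_i$ is the least $w$ with $z_i\in S(E_b,w)$.

Let $E$ be the range of the map $y\mapsto\bigl(((J-I)J^tPy)_k\bigr)_{t<2N}$. Its
dimension is at most $s$. Choose $E_b$ of the same dimension whose orthogonal
projector is within $1/R$ of that of $E$.

Since $h=0$, we have $\widehat e_j\le2e_j$ for large $j$. On $\G_j$, the vector
$\eps_jq_t$ is within $C\eps_j\xi_j$ of $\Xi_{t+1}-\Xi_t$. By \eqref{eq:lin},
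\[
\|z_j\|\le C(e_j/\eps_j+\xi_j),\qquad
\operatorname{dist}(z_j,E)\le o(1)\,e_j/\eps_j+C\xi_j.
\]
Hence $w_j\le C(e_j/(R\eps_j)+\xi_j)$ on $\G_j$, and always $w_j\le C/\eps_j$.
Lemma \ref{lem:err} gives $\E w_j\le C$ for large $j$. The expectation of
\eqref{eq:code} is thus at most $j(s\ell+C)+O(1)$. By \eqref{eq:time},
$j\le1+(\log_2n)/(2\ell)$, and the theorem follows.

\subsection{Proof of Lemma \ref{lem:gen}}\label{app:gen}

We use the following theorem of Kleinbock and Margulis
\cite[Theorem A and Conjecture H$_1$]{km}. Let $f_1,\dots,f_{m-1}$ be real analytic
on $\R^\tau$ and, together with $1$, linearly independent. Then for almost every
$\omega$ and every $\gamma>0$, only finitely many nonzero $a\in\Z^{m-1}$ admit
$a_0\in\Z$ with
\[
\Bigl|a_0+\sum_ia_if_i(\omega)\Bigr|\le\bigl(\max_{i\ge1}|a_i|\bigr)^{-(m-1)-\gamma}.
\]
For each $t$, apply it with $\gamma=1$ to the nonconstant monomials of degree at
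most $t$. After discarding the zeros of all nonzero integer polynomials, the
finitely many exceptions can be absorbed into $c$. So almost every $\omega$
satisfies A4.

The fixed data determine $\Psi'(W^*)$ and the blocks $J_{kk}$. For $k\ne l$,
\begin{equation}\label{eq:Om}
\Omega_{kl}=\eta(I-J_{kk})^{-1}\Psi_k'(W_k^*)A_{kl}|_{\T_l}.
\end{equation}
By Lemma \ref{lem:geo}(c), $\omega$ is a surjective linear function of
$(A_{kl})_{k\ne l}$. Under such a map, the preimage of a null set is null.

\subsection{Proof of Lemma \ref{lem:align}}\label{app:align}

Fix a degree $t$, to be chosen at the end. Let $m$ and $c$ be as in A4, and put
$Q=\lceil R^{1/m}\rceil$ and $\sigma=Q^m/c$. In this proof, $O(\cdot)$ refers to
$\ell\to\infty$ with the game and $t$ fixed.

\subsubsection{A number system}
Let $S$ be the set of values $\sigma f(\omega)$, where $f$ has degree at most $t$
and coefficients in $\{0,\dots,Q-1\}$. By A4, it consists of $Q^m$ points at
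mutual distance at least one. All have modulus $O(Q^{m+1})$.

We use Ruzsa's covering argument. Let $\mathcal I=[-Q^{m+1},Q^{m+1}]$. Choose a
maximal set $\mathcal A\subset\mathcal I$ for which the sets $a+S+(0,1)$,
$a\in\mathcal A$, are disjoint. Each has measure $Q^m$, and all lie in an interval
of length $O(Q^{m+1})$. Hence $|\mathcal A|=O(Q)$. By maximality, for every
$b\in\mathcal I$ the set $b+S+(0,1)$ meets one of them. Therefore
\begin{equation}\label{eq:digits}
|b-a-\sigma f(\omega)|<1
\end{equation}
for some $a\in\mathcal A$ and some integer polynomial $f$ of degree at most $t$
with coefficients bounded in modulus by $Q$.

\subsubsection{The protocol}
Suppose that $\|y\|\le R\ell$ and $\|q-(J-P)y\|\le3\ell^2$. Any bit or output left
undefined below for other inputs is set to zero. Put $x=Py\in\R^s$. Link $k$
computes $b_k=-(I-J_{kk})^{-1}(Pq)_k$ from its input. Then
\begin{equation}\label{eq:sys}
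b=(I-\Omega)x+O(\ell^2),\qquad\|b\|=O(R\ell).
\end{equation}
The matrix $I-\Omega=\operatorname{diag}(I-J_{kk})^{-1}(I-J)|_{\T}$ is invertible.
Since $Q^{m+1}\ge R^{1+1/m}$, the coordinates of $b$ lie in $\mathcal I$ for large
$\ell$. Each link applies \eqref{eq:digits} to its own coordinates. This gives
\[
b=a+\sigma f(\omega)+O(1),
\]
where now $a\in\mathcal A^s$ and $f$ is a vector of $s$ polynomials.

Let $f^{(d)}$ be the homogeneous part of $f$ of degree $d$. Let $\Omega(z)$ be the
matrix $\Omega$ with the entries of $\omega$ replaced by indeterminates $z$. Define
\[
g^{(0)}=f^{(0)},\qquad g^{(d)}=f^{(d)}+\Omega(z)g^{(d-1)}\quad(1\le d\le t).
\]
Each $g^{(d)}$ is homogeneous of degree $d$, with integer coefficients bounded by
$(1+s)^dQ$. The links write the following items as fixed-length words.
\begin{enumerate}
\item Each link writes the indices in $\mathcal A$ of its coordinates of $a$.
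\item For $d=0,\dots,t$, each link writes the coefficients of its coordinates of
$g^{(d)}$. It can compute them, because it knows its part of $f$ and has read all
of $g^{(d-1)}$.
\item Each link repeats all the indices of $a$ and all the coefficients of
$g^{(t)}$.
\end{enumerate}

\subsubsection{Accuracy and length}
Let $g=\sum_dg^{(d)}$. Then $(I-\Omega(z))g=f-\Omega(z)g^{(t)}$. Consequently,
\[
\widehat x=\sigma g(\omega)+(I-\Omega)^{-1}\bigl(a+\sigma\Omega g^{(t)}(\omega)\bigr)
\]
satisfies $(I-\Omega)\widehat x=a+\sigma f(\omega)=b+O(1)$. By \eqref{eq:sys},
$\|\widehat x-x\|=O(\ell^2)$. Block $k$ of the first term of $\widehat x$ is
determined by what link $k$ wrote in item 2. The second term is determined by what
it wrote in item 3. So $h_k=\lfloor\widehat x_k\rceil$, with $\widehat x_k$ viewed
in $\R^{M^2}$, is a function of the bits of link $k$. For large $\ell$, we have
$\|h-Py\|\le\ell^3$ and $\|h\|\le R^2$.

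Of the $m$ monomials, exactly $m\tau/(t+\tau)$ have degree $t$. Each index or
coefficient takes $\log_2Q+O(1)=\ell/m+O(1)$ bits. Link $k$ therefore has at most
\[
\Bigl(s_k+\frac{s\tau}{t+\tau}+\frac{2s}m\Bigr)\ell+O(1)
\]
turns. Choose $t$ so that the two fractions sum to at most $\delta/2$, and then
take $\ell$ large. The total number of turns is at most
$(s+K\delta)\ell\le(N+K)\ell$.

\subsection{Proof of Theorem \ref{thm:LA}}\label{app:LA}

The convergence claims were proved in Appendix \ref{app:conv}. For the overhead,
we may assume $\delta\le1$. We fix a large $\ell$ and then let $j\to\infty$.

Let $\mathcal S_j$ be the event that $e_j\le R\ell\eps_j$ and that every
measurement made in epoch $j$ before the correction phase has error at most
$\ell\eps_j$. There are at most $C\ell$ such measurements. By Lemma \ref{lem:err}
and \eqref{eq:tail}, for large $j$,
\begin{equation}\label{eq:fail}
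\Prb(\mathcal S_j^c)\le C/\ell^2+C\ell e^{-\ell/C}\le C/\ell^2.
\end{equation}
On $\mathcal S_j$, write $Y=X^*+\eps y$ with $\|y\|\le R\ell$. All arguments of
$\Pi_\theta$ up to and including Step 1 are then within $O(\eps)$ of $X^*$ or
$W^*$. We may replace $\Pi_\theta$ by $\Psi$ and linearize, with remainders
$o(\eps)$.

\subsubsection{Broadcasts are correct on $\mathcal S_j$}
For the bit $0$, the averages differ from the reference by at most
$2\ell\eps\le R\eps$. For the bit $1$, the noiseless difference at receiver $k$ is
$R^2\eps(APU)_k+o(\eps)$. By A4, no coordinate of $\omega$ vanishes. By
\eqref{eq:Om}, for every $l\ne k$ some basis vector $U$ of block $l$ has
$(APU)_k\ne0$. For large $\ell$, the observed difference for this $U$ exceeds
$R\eps$.

\subsubsection{Calibration is accurate on $\mathcal S_j$}
Put $G=J-P$. By Lemma \ref{lem:geo}(c) and (d),
\begin{equation}\label{eq:res}
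\|q-Gy\|\le C\ell,\qquad\|q^U-G(y+R^2U)\|\le C\ell,
\end{equation}
where the second bound concerns square $j$. Together with $\Psi'(X^*)=P$, this
shows that the clipping is inactive and that
\[
\|\widehat G-G\|\le C\ell/R^2\le1/R,\qquad\|\widehat P-P\|\le1/R.
\]
All links hold the same copy, and $\widehat s_k=s_k$. Passing between $(G,P)$ and
$(\widehat G,\widehat P)$ changes each accuracy parameter by at most $\ell$. The
protocol of Lemma \ref{lem:align} is therefore among the candidates. Hence the
selected protocol gives each link $k$ at most $(s_k+\delta)\ell$ turns. It is also
$(\ell^2,3\ell^3)$-accurate for $(G,P)$.

\subsubsection{Counting the bits}
Let $j'$ be the largest perfect square not exceeding $j$. Call epoch $j$
successful if $\mathcal S_j\cap\mathcal S_{j'}$ holds. By \eqref{eq:fail}, it fails
with probability at most $C/\ell^2$. Prediction never costs more than $(N+K)\ell$
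bits, so its expected cost on link $k$ is at most $(s_k+\delta)\ell+C$.

In a successful epoch, \eqref{eq:res} gives $\|q-Gy\|\le\ell^2$ and $\|q\|\le R^2$.
Hence $\|h-Py\|\le3\ell^3$, and
\[
\widehat e_j=\|\eps P(y-h)\|+o(\eps)\le4\ell^3\eps.
\]
In every large epoch, Lemma \ref{lem:geo}(b) and \eqref{eq:glob} give
$\|q_t\|\le C(\widehat e_j/\eps+\xi_j)$. The correction thus costs at most
\[
C\log_2(1+\widehat e_j/\eps)+C\log_2(1+\xi_j)
\]
bits. The second term has mean at most $C$. On success, the first is at most
$C\log\ell$. On failure, we use
\[
\log_2(1+\widehat e_j/\eps)\le2\ell+(1+\widehat e_j/\eps)/R^2.
\]
By \eqref{eq:step} and Lemma \ref{lem:err}, $\E\widehat e_j\le CR^2\eps$. Failures
therefore contribute at most $C$ to the mean.

All calibrations through epoch $j$ cost $O(\sqrt j)$ bits. The expected number of
bits on link $k$ through epoch $j$ is thus at most
$j((s_k+\delta)\ell+C\log\ell)+O(\sqrt j)$. By \eqref{eq:time},
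\[
\limsup_{n\to\infty}\frac{\E B_k(n)}{\log_2n}
\le\frac{s_k+\delta}2+\frac{C\log\ell}{\ell},
\]
which is at most $s_k/2+\delta$ for large $\ell$.

\subsection{Proof of Theorem \ref{thm:bits}}\label{app:bits}

We may assume $s_k\ge1$. Fix a rational $\delta\in(0,1/4)$, and put
$b_n=s_k(\frac12-2\delta)\log_2n$. Given the seed, strings of length at most $b_n$
produce fewer than $2^{b_n+1}$ actions of transmitter $k$ in slot $n$. Let
$\mathcal U_n$ be the union of the closed balls of radius $n^{-1/2+\delta}$ around
these actions. This random set does not depend on the game.

Its intersection with a fixed compact subset of $\M_k$ has volume
$O(2^{b_n}n^{-s_k(1/2-\delta)})=O(n^{-s_k\delta})$. This is summable along $n=2^i$.
By Fubini's theorem, $\sum_i\Prb(x\in\mathcal U_{2^i})<\infty$ for almost every
$x\in\M_k$. Let $\mathcal N$ be the union of the exceptional sets over all rational
$\delta$.

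In a game as in the theorem, Markov's inequality gives
$\Prb(\|X_k(n)-X_k^*\|>n^{-1/2+\delta})\le n^{-2\delta+o(1)}$. By the
Borel--Cantelli lemma, almost surely, for all large $n=2^i$, the action is within
$n^{-1/2+\delta}$ of $X_k^*$ while $X_k^*\notin\mathcal U_n$. This forces
$B_k(n)>b_n$. Since $B_k$ is nondecreasing and $\delta$ is arbitrary, the almost
sure bound follows. Fatou's lemma gives the bound in expectation.

\subsection{Proof of Theorem \ref{thm:rates}}\label{app:rates}

We use Le Cam's two-point method. The variables $\widehat V(i)+X(i)$ are i.i.d.\
Gaussian with mean $X_t^*$. The action $X(n)$ is a possibly randomized function of
the first $n$ of them. Let $\Delta=1/(2\sqrt n)$. Since
$\|X_t^*-X_{t+\Delta}^*\|^2=2\sin^2\Delta$, the two sample laws have relative
entropy at most $1/4$. By Pinsker's inequality, their total variation distance is
below $1/2$.

Every feasible $X$ is at squared distance at least $\frac12\sin^2\Delta$ from one
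of the two equilibria. Their midpoint $S$ has eigenvalues $a=\sin^2(\Delta/2)$ and
$1-a$. By the nonnegativity of the divergence,
\[
\tfrac12\bigl(\KL(X_t^*,X)+\KL(X_{t+\Delta}^*,X)\bigr)
=-\tr(\bar S\log\bar X)\ge-\tr(\bar S\log\bar S)\ge a\log\frac1a.
\]
The thresholds $\frac12\sin^2\Delta$ and $a\log(1/a)$ have orders $1/n$ and
$n^{-1}\log n$.

For either loss, let $p_n(t)$ be the probability that it reaches its threshold in
game $t$. We have shown that $p_n(t)+p_n(t+\Delta)\ge1/2$. By periodicity,
$\int_0^\pi p_n(t)\,dt\ge\pi/4$. If the mean loss were of smaller order for almost
every $t$, Markov's inequality would give $p_n(t)\to0$ almost everywhere. This
contradicts dominated convergence.

\end{document}
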